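# Exact Total Variation Restoration on Planar Lattices with Bounded Integer Weights: All Grey Levels in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact total variation minimization by level sets takes about $\log_2 L$ rounds of minimum cuts for $L$ grey levels. We remove this factor, and reach optimal running time, on two-dimensional lattices whose edges do not cross and carry bounded integer weights. Suppose that the image has $n$ pixels, that the weights are at most $B$, and that the fidelity terms are convex and piecewise linear, with integer slopes and $M$ breakpoints in all. We compute an exact minimizer deterministically in time $O((n+M)\log^4 B)$. In particular, the 4-connected $L^1+TV$ model with a fixed rational parameter is solved in worst-case time $O(n)$, even for real data. The method rests on the fact that the influence of a region on its surroundings changes at a number of levels bounded in terms of its perimeter.

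**Keywords:** restoration, total variation, level sets, parametric minimum cut, planar graphs

## 1. Introduction

Total variation (TV) has been a standard edge-preserving regularizer since the work of Rudin, Osher and Fatemi [15]. In the discrete framework of Darbon and Sigelle [5], one minimizes

$$E(u)=\sum_{s} g_s(u_s)+\sum_{(s,t)} w_{st}\,|u_s-u_t|. \tag{1}$$

Here $g_s$ is a convex fidelity term, such as $|u_s-v_s|^p$ for an observed image $v$, and the regularization parameter is included in the weights. We make two assumptions.

* **(A1)** The $n$ pixels form a rectangular array. The edges $(s,t)$ are the horizontal and vertical ones, together with at most one diagonal of each unit square. The weights are integers in $[0,B]$, where $B\ge2$.
* **(A2)** The $g_s$ are convex and piecewise linear on a common real interval $[\lambda_{\min},\lambda_{\max}]$, with integer slopes. Each is given by its slopes and its breakpoints in increasing order. There are $M$ breakpoints in all.

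Rational coefficients are handled by clearing denominators. We count unit time for a comparison of grey levels or slopes, and for an operation on integers of $O(\log(nB+M))$ bits.

**Theorem 1.** *Under (A1) and (A2), a minimizer of (1) can be computed deterministically in time $O((n+M)\log^4B)$. Each of its values is a breakpoint or an end of the interval. Grey levels are only compared and copied.*

The reduction of (1) to nested binary problems is due to Hochbaum [10], Zalesky [19], Chambolle [3], and Darbon and Sigelle [5]. The dichotomic algorithms of [3, 5] perform $\lceil\log_2L\rceil$ rounds of cuts. Hochbaum uses the parametric method of [8], and her bound on a lattice is $O(n^2\log n+n\log L)$.

Faster cut algorithms have appeared since. Borradaile *et al.* [2] solve one planar binary problem in time $O(n\log^3n)$, and Gawrychowski and Karczmarz [9] save a factor $(\log\log n)^2$. For $L^1+TV$ this yields
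$$O\big(n\log^3n\,\log\min(L,n)/(\log\log n)^2\big).$$
On general graphs, minimum-cost flow can be solved in almost-linear time [4] and, by a recent preprint of Wice [18], in expected time that is linear up to polylogarithmic factors. For piecewise linear fidelities on a chain, Kolmogorov, Pock and Rolínek [12] obtain $O(n\log\log n)$.

These methods allow more general weights than ours. For fixed $B$, however, Theorem 1 gives $O(n)$ for $L^1+TV$, which is the size of the output. A faster cut routine alone cannot achieve this: even if each round took linear time, the dichotomy would leave a factor $\log\min(L,n)$.

Our main contribution is a way to discard grey levels. A region with $k$ boundary edges can be replaced by an equivalent one with at most $2Bk$ breakpoints. We apply this to larger and larger squares. Most of the image soon becomes independent of the level and can be stored in compressed form, so the cost of successive stages decreases geometrically.

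Several ingredients have antecedents. Bracketing a region between two extreme boundary conditions is used for a single cut in [16]. Describing a planar piece by its boundary distances goes back to [7]. That arcs of terminals determine all terminal cuts is known for undirected networks [13], and is analogous to a basic property of positroids [14]. Storing such a table by its sparse second differences is an idea of Tiskin [17], brought to planar graphs in [1]. Eisenstat and Klein [6] obtain linear time for planar flows with small capacities, one source and one sink.

Section 2 recalls the level set formulation. Section 3 studies a region as seen from its boundary. Section 4 presents the algorithm, Section 5 discusses its scope, and Section 6 concludes.

## 2. Formulation Using Level Sets and Events

### 2.1. Binary Energies

Consider a graph with nonnegative integer weights $w$ and an integer *field* $h_x$ at each vertex. A set $X$ of vertices, viewed as the vertices with label 1, has energy
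$$H(X)=\sum_{x\in X}h_x+w(X,X^c).$$
Checking each edge gives

$$H(X)+H(Y)-H(X\cap Y)-H(X\cup Y)=2w(X\setminus Y,\,Y\setminus X)\ge0. \tag{2}$$

Minimizers are therefore closed under intersection, also when some labels are prescribed, and there is a *least minimizer*. We shall use two immediate facts without comment. If some labels are fixed at their values in the least minimizer, the remaining labels form the least minimizer of the restricted energy. If some variables are eliminated by minimization, the remaining labels form the least minimizer of the resulting function.

The following monotonicity property is classical [3, 5, 10, 19].

**Lemma 1.** *Raising fields, or changing prescribed labels from 1 to 0, can only shrink the least minimizer.*

**Proof:** Let $X$ and $X'$ be the least minimizers before and after the change, and $H,H'$ the energies. By (2), $H'(X\cap X')+H(X\cup X')\le H'(X')+H(X)$. The intersection obeys the new prescription and the union obeys the old one. Hence $X\cap X'$ is a minimizer after the change, and $X'\subseteq X$. □

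### 2.2. Events and Exit Times

The coarea formula reads

$$E(u)=\sum_sg_s(\lambda_{\min})+\int_{\lambda_{\min}}^{\lambda_{\max}}H_\lambda(\{u>\lambda\})\,d\lambda, \tag{3}$$

where $H_\lambda$ has fields $g_s'(\lambda)$. A pixel has at most eight neighbors, so a field of absolute value greater than $8B$ dictates its label. We may thus clip all slopes to $[-8B-1,\,8B+1]$ without changing the minimizers of any $H_\lambda$.

Split each jump of a clipped slope into unit increments, called *events*. A pixel has at most $16B+2$ events, and $s_e$ denotes the pixel of event $e$. Order the events by grey level, then by pixel, then by position in the list of that pixel. We call this order *time*, and add a first time $0$ and a last time $\infty$. Two times can be compared in $O(1)$ steps. The events of one jump are consecutive and are stored as a single *run*.

An *instance* consists of initial fields and a set of events. At a time $\tau<\infty$, the field of a pixel is its initial field plus the number of its events $e\le\tau$. By Lemma 1, the least minimizer $X(\tau)$ shrinks with time. So each vertex has an *exit time* $\theta(x)$, which is $0$, $\infty$ or an event, such that
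$$x\in X(\tau)\iff\tau<\theta(x).$$

**Proposition 1.** *Let $u_s$ be the grey level of $\theta(s)$, where the times $0$ and $\infty$ have levels $\lambda_{\min}$ and $\lambda_{\max}$. Then $u$ minimizes (1).*

**Proof:** If $\lambda$ is an interior level and not a breakpoint, then $\{u>\lambda\}$ is the least minimizer after all events of level below $\lambda$. It therefore minimizes the integrand of (3). □

### 2.3. Dichotomy

We use the dichotomy of [3, 5, 10] locally, in the following form. Suppose that we want the exit times of certain vertices, and have a sorted list $\Lambda$ containing these times.

A *task* is an interval of $\Lambda$, together with the wanted vertices whose exit times lie in it. These vertices are *free*. Tasks without free vertices are discarded, and a task with a single time is finished.

Otherwise let $\tau$ be the last time in the first half of the interval. At time $\tau$, every other wanted vertex has label 0 or 1 according to whether its exit time precedes or follows the interval. Fix these labels and compute the least minimizer. Free vertices with label 0 go to the first half, and those with label 1 to the second.

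There are $\lceil\log_2|\Lambda|\rceil$ rounds, and the tasks of one round have disjoint sets of free vertices.

## 3. Theoretical Study of a Region

A *region* is a graph with integer fields, integer weights in $[0,B]$, and a set $P$ of $k$ vertices called *ports*. Each port has field zero, no event, and exactly one incident edge. The other vertices are *inner*. The *boundary function* of the region is
$$F(A)=\min\{H(X):X\cap P=A\},\qquad A\subseteq P.$$
It is submodular by (2). Changing the label of a port affects only one edge, so

$$|F(A\cup\{p\})-F(A)|\le B. \tag{4}$$

### 3.1. Few Events Are Visible from Outside

Let $F_\tau$ be the boundary function at time $\tau$. For $A\subseteq P$, let $G_A$ be the set of events $e$ such that, with port labels $A$, the least minimizer just before $e$ contains $s_e$. Lemma 1 gives $G_\emptyset\subseteq G_A\subseteq G_P$.

To *prune* the region, we incorporate the events of $G_\emptyset$ into the initial fields, delete the events outside $G_P$, and keep the others with their original times.

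**Lemma 2.** *Pruning leaves at most $2Bk$ events. For each $\tau$, it changes $F_\tau$ by a constant independent of $A$.*

**Proof:** Fix $A$. For any set $Z$ of events, let $\rho(Z)$ be the increase of the minimum energy, with port labels $A$, when exactly the events of $Z$ are applied to the initial fields.

Energies are integers. Hence adding an event $e$ to $Z$ raises $\rho$ by 1 if $s_e$ lies in the current least minimizer, and by 0 otherwise. By Lemma 1 this increment does not increase as $Z$ grows. Adding events in order of time, we obtain two facts:

* $\rho(Z)=|Z\cap G_A|$ if $Z$ is the set of all events up to some time;
* $\rho(Y)=|Y|$ for every $Y\subseteq G_A$.

Let $\omega$ be the time of the last event. The first fact and (4) give
$$|G_P|-|G_\emptyset|=\big(F_\omega(P)-F_\omega(\emptyset)\big)-\big(F_0(P)-F_0(\emptyset)\big)\le2Bk.$$

Now let $Z$ be the set of events up to $\tau$. After pruning, the events in effect at time $\tau$ form the set $Z'=(Z\cap G_P)\cup G_\emptyset$. Since $Z'\subseteq Z\cup G_\emptyset$ and increments are 0 or 1,
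$$\rho(Z')\le\rho(Z)+|G_\emptyset\setminus Z|.$$
On the other hand, $Z'$ contains $(Z\cap G_A)\cup G_\emptyset$. This is a subset of $G_A$ whose size equals the right-hand side, so equality holds by the second fact. Thus $F_\tau(A)$ increases by $|G_\emptyset\setminus Z|$, which does not depend on $A$. □

The function $\rho$ is a matroid rank function, and $G_A$ is its greedy basis. Note that pruning may change the exit times of inner vertices. These will be recovered in a second pass.

### 3.2. Planar Regions

A *patch* is a region drawn without crossings in a closed disc, meeting the circle exactly at its ports. The pieces of the circle between consecutive ports are *gaps*. For distinct gaps $a,d$, the *arc* $[a,d]$ is the set of ports met clockwise from $a$ to $d$. The *table* of the patch consists of $F(\emptyset)$, $F(P)$ and all the numbers $T(a,d)=F([a,d])$.

**Lemma 3.** *For distinct gaps $a,b,c,d$ in clockwise order,*
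$$F([a,b]\cup[c,d])=\min\{T(a,b)+T(c,d)-F(\emptyset),\ \ T(a,d)+T(c,b)-F(P)\}.$$
*This remains true if ports have several incident edges.*

**Proof:** Submodularity gives the inequality $\le$. Let $X$, $X_\emptyset$ and $X_P$ be the least minimizers for the port labels $[a,b]\cup[c,d]$, $\emptyset$ and $P$. Then $X_\emptyset\subseteq X\subseteq X_P$. By planarity, there cannot be both a path in $X$ from $[a,b]$ to $[c,d]$ and a path in $X^c$ from $[b,c]$ to $[d,a]$.

If the first path does not exist, partition $X$ into $Y_1\supseteq[a,b]$ and $Y_2\supseteq[c,d]$ with no edge between them. The sets $X_i=Y_i\cup X_\emptyset$ have union $X$ and intersection $X_\emptyset$, and the right-hand side of (2) vanishes for them. Hence $T(a,b)+T(c,d)\le H(X)+F(\emptyset)$.

If the second path does not exist, partition $X^c$ into $Y_1\supseteq[b,c]$ and $Y_2\supseteq[d,a]$ with no edge between them. The sets $X_i=X\cup(Y_i\cap X_P)$ have union $X_P$ and intersection $X$. In the same way, $T(a,d)+T(c,b)\le H(X)+F(P)$. □

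The table has about $k^2$ entries, but it has a short description. Put $\mu(p)=F(\{p\})-F(\emptyset)$. For $p\ne q$, let $A$ be the set of ports strictly between $p$ and $q$ clockwise, and put
$$\kappa(p,q)=F(A\cup\{p\})+F(A\cup\{q\})-F(A)-F(A\cup\{p,q\}).$$
This is a nonnegative integer. Telescoping and (4) give

$$\sum_q\kappa(p,q)=\sum_q\kappa(q,p)=\mu(p)-\big(F(P)-F(P\setminus\{p\})\big)\le2B. \tag{5}$$

For clockwise consecutive ports $p_1,\dots,p_m$, telescoping also gives

$$F(\{p_1,\dots,p_m\})=F(\emptyset)+\sum_i\mu(p_i)-\sum_{i<j}\kappa(p_i,p_j). \tag{6}$$

The *sketch* of a patch consists of $F(\emptyset)$, $\mu$ and the at most $2Bk$ nonzero values of $\kappa$.

**Lemma 4.** *Given a sketch, any table entry can be evaluated in time $O(\log^2(Bk))$, after $O(Bk\log(Bk))$ preprocessing. Conversely, the sketch can be found from $O(Bk\log(2k))$ adaptively chosen table entries.*

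**Proof:** Number the ports twice around the circle. The double sum in (6) is then the total weight of the points lying in a rectangle, among $O(Bk)$ weighted points. A range tree answers such queries within the stated bounds.

Conversely, let $A_i$ consist of the $i$ ports following $p$. The integer sequence $F(A_i\cup\{p\})-F(A_i)$ is nonincreasing, and its drops are the values $\kappa(p,\cdot)$. There are at most $2B$ drops, and binary search locates each of them. □

## 4. Minimization Algorithms

### 4.1. Computing with Sketches

We need two elementary steps on patches.

*Merging* two consecutive ports identifies them. Its only effect on the table is to delete the gap between them.

*Closing* a port $p$ with field $\eta$ makes it an inner vertex with that field. The new boundary function is $F'(A)=\min\{F(A),F(A\cup\{p\})+\eta\}$. If $p$ is the only port, this is a single number. Otherwise write $\{p\}=[b,c]$ and put
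$$\delta_0=\min\{0,\ \eta+T(b,c)-F(\emptyset)\},\qquad\delta_1=\min\{\eta,\ T(c,b)-F(P)\}.$$
Then $F'(\emptyset)=F(\emptyset)+\delta_0$ and $F'(P\setminus\{p\})=F(P)+\delta_1$. For distinct gaps $a,d\notin\{b,c\}$, Lemma 3 gives

$$T'(a,d)=\begin{cases}\min\{T(a,d)+\delta_1,\ T(a,b)+T(c,d)-F(\emptyset)\}&\text{if }p\in[a,d],\\[2pt] \min\{T(a,d)+\delta_0,\ T(a,c)+T(b,d)-F(P)+\eta\}&\text{otherwise.}\end{cases} \tag{7}$$

The gaps $b$ and $c$ become one gap $z$, for which

$$T'(a,z)=\min\{T(a,b),\,T(a,c)+\eta\},\qquad T'(z,d)=\min\{T(c,d),\,T(b,d)+\eta\}. \tag{8}$$

By (4), closing with $\eta=B$ or $\eta=-B$ *fixes* the port to label 0 or 1 respectively, up to an additive constant in $F$. Merging two ports and closing the result with $\eta=0$ *joins* them into one inner vertex.

**Lemma 5.** *Given the sketch of a patch with $k\ge1$ ports, the sketch resulting from either operation below can be computed in time $O(B^2k^{7/4})$:*

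*(a) fixing any set of ports to given labels;*

*(b) joining $p_i$ with $q_i$ for $i=1,\dots,m$, where $p_m,\dots,p_1,q_1,\dots,q_m$ are consecutive ports.*

**Proof:** Let $t=\lceil k^{1/3}\rceil$. Either operation splits into $O(k/t)$ batches, each of which fixes or joins ports within a set $J$ of at most $2t$ consecutive ports. Consider one batch, and let $T_0$ be the table at its start. Call a gap *near* if it borders a port of $J$, and *far* otherwise. The steps of the batch remove or amalgamate near gaps only.

By (5), only $O(Bt)$ ports $p$ have $\kappa(p,q)\ne0$ or $\kappa(q,p)\ne0$ for some $q\in J$. These ports cut the sequence of far gaps into $O(Bt)$ classes. Write $\bar a$ for a fixed representative of the class of $a$. By (6), the differences
$$\alpha(a)=T_0(a,x)-T_0(\bar a,x),\qquad\beta(a)=T_0(x,a)-T_0(x,\bar a)$$
do not depend on the near gap $x$.

During the batch we store $F(\emptyset)$, $F(P)$ and the entries between near gaps explicitly. For far gaps $a,d$ and a near gap $x$, we maintain the representation
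$$T(a,x)=\alpha(a)+U(\bar a,x),\qquad T(x,d)=\beta(d)+V(x,\bar d),$$
$$T(a,d)=\min\{T_0(a,d)+\gamma_\varepsilon,\ \alpha(a)+\beta(d)+Z_\varepsilon(\bar a,\bar d)\}.$$
Here $\varepsilon=1$ if $[a,d]$ initially contains $J$, and $\varepsilon=0$ if it is disjoint from $J$. At the start $\gamma_\varepsilon=0$ and $Z_\varepsilon=+\infty$.

Merging clearly preserves this form. Consider the closing of $p$. Whether $p\in[a,x]$ does not depend on the far gap $a$. Hence $\alpha(a)$ factors out of (7) and (8), which become updates of $U$. The same holds for $\beta$ and $V$. For two far gaps, (7) amounts to adding $\delta_\varepsilon$ to $\gamma_\varepsilon$ and setting
$$Z_1'(\bar a,\bar d)=\min\{Z_1(\bar a,\bar d)+\delta_1,\ U(\bar a,b)+V(c,\bar d)-F(\emptyset)\},$$
$$Z_0'(\bar a,\bar d)=\min\{Z_0(\bar a,\bar d)+\delta_0,\ U(\bar a,c)+V(b,\bar d)-F(P)+\eta\}.$$
Each of the $O(t)$ steps thus costs $O(B^2t^2)$.

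At the end of the batch every port has one edge, and any table entry needs at most one query to $T_0$. We rebuild the sketch by Lemma 4. Including initialization, the batch costs $O(B^2k+Bk\log^3(Bk))$. There are $O(k^{2/3})$ batches, and $\log^3(Bk)=O((Bk)^{1/12})$. □

To *glue* two patches, place them side by side so that ports $p_m,\dots,p_1$ of the first are followed by ports $q_1,\dots,q_m$ of the second, and join each $p_i$ with $q_i$. The $m\ge0$ joined vertices form the *seam*.

**Proposition 2.** *Given the sketches of two patches with $k$ ports in all, one can compute in time $O(B^2(1+k)^{7/4})$:*

*(a) the sketch of the glued patch;*

*(b) the labels of the seam in the least minimizer, for given labels on the ports of the glued patch.*

**Proof:** For patches placed side by side, boundary functions add. An arc meets the ports of each patch in an arc, the empty set or the full set. Lemma 4 thus gives the sketch of the disjoint union, and Lemma 5(b) proves (a).

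For (b), first fix all ports of the disjoint union except the $p_i$ and $q_i$. If $m=1$, the label is 1 exactly when $F(P)<F(\emptyset)$. If $m>1$, join the first $\lfloor m/2\rfloor$ pairs in a copy of the sketch, and find the labels of the other pairs recursively. Then fix those labels in the original sketch, and find the first $\lfloor m/2\rfloor$ labels recursively. The cost satisfies
$$C(m)\le C(\lfloor m/2\rfloor)+C(\lceil m/2\rceil)+O(B^2m^{7/4}),$$
so $C(m)=O(B^2m^{7/4})$. □

### 4.2. Decomposition of the Image

Draw the lattice with straight edges. Give pixel $(i,j)$ the *tile* $[i-\frac23,i+\frac13]\times[j-\frac12,j+\frac12]$. No edge passes through a corner of a tile. Subdivide each edge wherever it crosses a side of a tile. The new vertices have field zero, and each piece inherits the weight of its edge. Minimizing over the new vertices restores the original binary energy. Every rectangle of tiles is now a patch, and a single tile has bounded size.

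Let $N$ be the least power of two that is at least both side lengths of the image. Place the image in a corner of an $N\times N$ array of tiles, and halve the array recursively, in alternating directions. The nonempty intersections with the image are the *boxes*. They form a tree, in which a box with two children is obtained by gluing them.

The *size* of a box is its longer side before intersection with the image. An *$r$-square* is a box arising from an $r\times r$ array. If $k_Q$ denotes the number of ports of $Q$, then over the boxes of size $r$,

$$k_Q=O(r),\qquad\sum_Q(1+k_Q)=O(n/r),\qquad\sum_Q(1+k_Q)^{7/4}=O(nr^{-1/4}). \tag{9}$$

Indeed, the dividing lines are at least $r/2$ apart, so their total length inside the image is $O(n/r)$, and there are $O(n/r)$ boxes.

*Boundary data* for a box prescribe an exit time for each port. They determine exit times for the inner vertices, by Lemma 1. The constant labelings $\emptyset$ and $P$ correspond to the data $0$ and $\infty$.

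Let $R_0$ be the power of two in $[B^{18},2B^{18})$.

### 4.3. Small Boxes

For fixed $B$, boxes of size at most $R_0$ can be treated by exhaustive search. To obtain the stated dependence on $B$, we use two results on directed plane graphs of size $q$.

* A maximum flow from a set of sources to a set of sinks can be computed in time $O(q\log^3q)$ [2]. Finite supplies and demands are modeled by pendant vertices.
* For nonnegative lengths, after $O(q\log q)$ preprocessing, the distance from any vertex of the outer face to any vertex can be found in time $O(\log q)$ [11].

**Lemma 6.** *Consider the boxes at one depth of the tree, of size at most $R_0$.*

*(a) For the original instance and any boundary data, all inner exit times can be computed in total time $O((n+M)\log^4B)$.*

*(b) For any given fields, all sketches can be computed in total time $O(n\log^3B)$.*

**Proof:** Let $\varphi$ be an antisymmetric flow with $\varphi(x,y)\le w_{xy}$. Put $c(x,y)=w_{xy}-\varphi(x,y)$ and $\tilde h_x=h_x+\sum_y\varphi(x,y)$. Then

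$$H(X)=\sum_{x\in X}\tilde h_x+c(X,X^c). \tag{10}$$

(a) In each box, sort the runs of events together with the boundary data. This describes a list of $B^{O(1)}$ times, accessible by binary search. Apply the dichotomy to all inner vertices.

In a task, absorb the edges to fixed vertices into the fields. Send a maximum flow from the negative fields, taken as supplies, to the positive ones, taken as demands. By (10), the least minimizer is the set reachable along residual edges from the vertices with $\tilde h<0$. Each of the $O(\log B)$ rounds costs $O(n\log^3B)$ over all boxes, and sorting costs $O((n+M)\log B)$.

(b) Send a maximum flow from the supplies to the demands and the ports, the ports being unlimited sinks. Let $V^-$ be the set then reachable from the remaining supplies. It contains no port and no remaining demand, and no residual edge leaves it.

Next send a maximum residual flow from the ports to the remaining demands. By conservation, this flow vanishes on the edges leaving $V^-$. Let $V^+$ be the set of vertices that can now reach a remaining demand. It contains no port, it is disjoint from $V^-$, and no residual edge enters it.

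Replacing $X$ by $(X\cup V^-)\setminus V^+$ preserves the port labels and does not increase $c(X,X^c)$. It also makes the inner part of the sum in (10) as small as possible. Hence
$$F(A)=\sum_{x\notin P}\min(\tilde h_x,0)+\sum_{p\in A}\tilde h_p+\min_{X\cap P=A}c(X,X^c).$$

The last term is zero for $A=\emptyset$ and $A=P$. For $A=[a,d]$, it is the distance from the face containing $a$ to the face containing $d$ in the dual graph inside the disc, where crossing $xy$ with $x$ on the left costs $c(x,y)$. Indeed, a simple dual path between these faces cuts off a feasible set $X$. Conversely, the duals of the edges leaving a feasible $X$ form a unit flow between these faces.

The faces containing gaps lie on the outer face of the dual. So the whole table of a box with $q$ pixels, and hence its sketch, costs $O(q\log^3B+k_Q^2\log B)$. By (9), $\sum_Qk_Q^2=O(n)$. □

### 4.4. Large Boxes with Few Events

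**Lemma 7.** *Let $R$ be a power of two with $R_0\le R\le N/2$. Consider an instance in which each $R$-square $Q$ has at most $2Bk_Q$ events, and suppose that the sketches of event-free boxes are available. Let boundary data be given for every $2R$-square. In total time*
$$O\big(nB^{17/8}R^{-1/8}\log^2R\big)$$
*one can compute, in every $2R$-square, the exit times of the inner vertices that are ports of $R$-squares. Within the same bound, all $2R$-squares can be pruned.*

**Proof:** Take a $2R$-square and descend the tree of boxes to its $R$-squares. Continue to split every box that contains an event and is not a single tile. The leaves of the resulting tree are event-free boxes and tiles with events.

To impose the boundary data, prolong the edge at each port $p$ of the square by an outer edge of the same weight $w_p$, whose far end carries the prescribed label. Then $p$ is merely a subdivision vertex, and the problem for the inner vertices is unchanged. The outer edges form one more patch, the *frame*. Up to a constant, its boundary function at any time is $\sum_{p\in A}\pm w_p$, so its sketch is immediate. Add the frame as a leaf, and add a root which glues it to the square. The root has no ports.

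Let $W$ be the sum of $(1+k_Q)^{7/4}$ over the nodes of all these trees. By (9) there are $O(Bn/R)$ events. Below the $R$-squares there are thus $O(Bn/R)$ nodes of each size. Splitting the sum at $r=(R/B)^{1/2}$ gives

$$W=O\Big(nR^{-1/4}+\sum_{r=1,2,4,\dots}\min\big\{nr^{-1/4},\ \tfrac{Bn}{R}\,r^{7/4}\big\}\Big)=O\big(n(B/R)^{1/8}\big). \tag{11}$$

In each $2R$-square, sort the $O(BR)$ events together with the boundary data, $0$ and $\infty$. Apply the dichotomy to the ports of the leaves. It takes $O(\log R)$ rounds.

A task retains only the leaves with a free port, and their ancestors. For each retained event-free leaf, it holds a sketch in which the other ports have been fixed. When the task splits, the sketches for its two successors are obtained by Lemma 5(a). The sketches of retained tiles and of the frame, on their free ports at the tested time, are computed directly in time $O(\log R)$ per free port.

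Up to a constant, the energy to be minimized over the free vertices is the sum of the boundary functions of the retained leaves. Glue the sketches up the tree by Proposition 2(a). This is legitimate because the free ports of a seam remain consecutive in both children. Then label the seams from the root downwards by Proposition 2(b). Each free vertex lies on exactly one seam, so this yields all the required labels.

Within one round, each port of a node $Q$ is free in at most one task. If the tasks have $k_1,k_2,\dots$ free ports at $Q$, then $\sum_ik_i^{7/4}\le k_Q^{7/4}$. Moreover, each free vertex causes $O(\log R)$ nodes to be retained. A round therefore costs $O(B^2W\log R)$, and the whole dichotomy costs $O(B^2W\log^2R)$. By (11) this is the announced bound, which also covers sorting and building the trees.

To prune, run the procedure with the boundary data $0$ and $\infty$. For each event $e$, we then know the labels just before $e$ of the ports of its tile. Since a tile has bounded size, we can decide in constant time whether $s_e$ is in the least minimizer at that moment. This gives $G_\emptyset$ and $G_P$. □

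### 4.5. The Complete Algorithm

If $N\le R_0$, Lemma 6(a) gives all exit times. Otherwise we proceed in four steps.

1. Prune every $R_0$-square of the original instance, using Lemma 6(a) with the boundary data $0$ and $\infty$. Call the result $I_{R_0}$.
2. For $R=R_0,2R_0,\dots,N/4$, obtain $I_{2R}$ by pruning every $2R$-square of $I_R$, using Lemma 7.
3. For $R=N/2,N/4,\dots,R_0$, apply Lemma 7 to $I_R$, taking as boundary data the exit times already found on the ports of the $2R$-squares. The $N$-square has no ports. Each pass supplies the exit times on the ports of the $R$-squares.
4. Apply Lemma 6(a) to the original instance in every $R_0$-square, with the boundary data found in step 3.

**Proof of Theorem 1:** By Lemma 2, each $I_R$ satisfies the bound on events required in Lemma 7.

We claim that, at every time, each $R$-square has the same boundary function in $I_R$ as in the original instance, up to a constant. For $R=R_0$ this is Lemma 2. The function of a $2R$-square is obtained by adding those of its $R$-squares and minimizing over their shared ports. Another use of Lemma 2 therefore passes the claim from $R$ to $2R$.

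Suppose that step 3 has found the true exit times on the ports of a $2R$-square. At any time, the true labels of the shared ports of its $R$-squares form the least minimizer of the sum of their boundary functions, given the outer labels. By the claim, $I_R$ yields the same labels. Inductively, step 3 finds true exit times, and so does step 4. Proposition 1 turns them into a minimizer of (1).

We now bound the running time. Steps 1 and 4 cost $O((n+M)\log^4B)$. The calls to Lemma 7 cost
$$\sum_{R=R_0,2R_0,\dots}O\big(nB^{17/8}R^{-1/8}\log^2R\big)=O\big(nB^{-1/8}\log^2B\big)=O(n).$$

It remains to supply the sketches of event-free boxes. Pruning never alters the field of a pixel without events. So for each $I_R$ we need only record its events and the initial fields of their pixels. Also, a box has the same sketch in all instances in which it is event-free.

We compute this sketch once, when it is first requested. For size at most $R_0$ we use Lemma 6(b). There are $O(\log B)$ such depths, for a total of $O(n\log^4B)$. For a larger box we request the sketches of its children and glue them. By Proposition 2 and (9), this costs $O(B^2nR_0^{-1/4})=O(n)$ in all.

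Throughout, grey levels serve only to compare times and to write the output. □

## 5. Applications and Discussion

**Corollary 1.** *Assume (A1) with $B$ fixed.*

*(a) If $g_s(u)=a_s|u-v_s|$, with integers $a_s\ge0$ and arbitrary real data $v_s$, then (1) can be minimized in time $O(n)$.*

*(b) Let $u$ and $v$ take values in $\{0,\dots,L-1\}$, and let $g_s(u)=f(u-v_s)$ for a convex function $f:\mathbb Z\to\mathbb Z$ that can be evaluated in constant time. Then (1) can be minimized in time $O(n+\log L)$.*

**Proof:** In (a), truncating $u$ to $[\min v,\max v]$ does not increase the energy, and $M\le n$.

In (b), interpolate $f$ linearly. Its clipped slope has at most $16B+2$ jumps in $[-L,L]$, which are found once by binary search. Their translates give the clipped slopes of all the $g_s$, and the algorithm uses nothing else. So Theorem 1 applies with $M=O(n)$, and its output is integer-valued. □

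Part (a) includes inpainting, where some $a_s$ vanish. It also shows that the contrast invariant $L^1+TV$ filter of [5] can be evaluated under these assumptions with $O(n)$ comparisons, asymptotically fewer than are needed to sort the grey levels.

Our assumptions are narrower than those of [5]. Lemma 2 holds on every graph, but Lemma 3 already fails for two crossing edges. The theorem thus covers 4-connected and hexagonal 6-connected images, and does not cover 8-connected or three-dimensional ones. Integrality of the weights and slopes is used in Lemma 2 and in the size of a sketch. Finally, the constants are large. The result concerns worst-case complexity, and we report no experiments.

## 6. Conclusion

On planar pixel lattices with bounded integer weights, and for convex piecewise linear fidelities with integer slopes, all level sets of a TV minimizer can be computed in time linear in the size of the input. Whether the same holds for neighborhoods with crossing edges, or for arbitrary real weights, is left open.
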